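\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Learning Rates for k-means in the Wasserstein Metric\\ from a Single Partition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the bounds of Canas and Rosasco on the 2-Wasserstein error of the empirical measure, and of the measure produced by k-means, for a distribution on a compact manifold in a Hilbert space.
A maximal packing by balls of varying radius yields a partition adapted to the distribution.
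Both bounds then follow from one coupling and Hoeffding's inequality, without Zador's theorem or any other result on optimal quantization.
The k-means bound, as originally printed, omits a condition on its confidence parameter.
We show that it is false without this condition, and prove it whenever the condition holds.
\end{abstract}

\section{Introduction and Motivation}

This paper concerns the accuracy of k-means as an estimator of a probability distribution.
If each center is weighted by the fraction of the sample assigned to it, the output is a discrete measure, whose error can be measured in the 2-Wasserstein distance.

For $n$ samples on a compact $d$-manifold, Canas and Rosasco~\cite{CR12} bounded this error in probability by a multiple of $n^{-1/(2d+4)}$, using on the order of $n^{d/(2d+4)}$ centers.
They gave the same bound for the empirical measure.
The exponent is by now easy to obtain.
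The constant is more delicate, since it involves only $d$ and one integral of the density.
It does not depend on the volume of the manifold, although the density may be irregular and the distribution may have a singular part.
The proofs known to us take this constant from the asymptotic theory of optimal quantization~\cite{GL00,G04}.
Here it comes from counting disjoint balls.

The contributions are the following:
\begin{enumerate}[(a)]
\item one packing argument gives a partition whose mean squared diameter has the required constant, treating the manifold, the density and the singular part together;
\item this partition controls both estimators through a single random quantity, and so both bounds hold on the same event;
\item an example shows that the printed k-means bound needs a restriction on its confidence parameter, and that ours is the weakest possible up to a dimensional constant.
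\end{enumerate}

Section~\ref{sec:setup} gives the precise statements, compares the proof with earlier ones, and ends with an outline.

\section{Setup and Previous work}\label{sec:setup}

Let $\M$ be a compact smooth manifold of dimension $d\ge1$, possibly with boundary, embedded in the unit ball of a separable Hilbert space $\X$.
Let $\lambda$ be the volume measure of the induced Riemannian metric, which need only be continuous.
Distances and diameters refer to the norm of $\X$, so that $\diam\M\le2$.
We write $B(x,r)=\{y\in\M:\|x-y\|<r\}$, and $\omega_d$ for the volume of the unit ball of $\RR^d$.

The manifold structure is used only through the following fact: there is $r_0>0$ such that
\begin{equation}\label{eq:vol}
 \lambda(B(x,r))\ge v\,r^d\qquad\text{for all }x\in\M,\ 0<r\le r_0,\qquad\text{where } v:=\omega_d/2^{2d+1}.
\end{equation}
To see this, take around each point a chart that distorts lengths by a factor of at most $2$, and hence volumes by at most $2^d$.
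By compactness there is $r_0$ such that every $x$ is, in one of these charts, the center of a coordinate half-ball of radius $r_0$.
The concentric open half-ball of radius $r/2$ lies in $B(x,r)$ and has volume at least $2^{-d}\cdot\frac12\omega_d(r/2)^d$.

Throughout, $\rho$ is a Borel probability measure on $\M$ whose absolutely continuous part is nonzero, with density $\rho_A$.
We put
\[ m:=\int_\M\rho_A^{\,d/(d+2)}\,d\lambda , \]
which is positive, and finite because the integrand is at most $1+\rho_A$.
Errors are measured by
\[ W_2(\rho,\mu):=\inf\big\{(\EE\|X-Y\|^2)^{1/2}:X\sim\rho,\ Y\sim\mu\big\}. \]
Given independent samples $x_1,\dots,x_n$ from $\rho$, let $\hat\rho_n=\frac1n\sum_i\delta_{x_i}$.
Let $\hat S_k$ be any minimizer of the k-means cost $\frac1n\sum_i\dist(x_i,S)^2$ among sets $S$ of at most $k$ points.
The centers may range over $\X$ or over $\M$.
If $\pi_S$ sends a point to a nearest point of $S$, with ties broken arbitrarily, the k-means measure is $\pi_{\hat S_k}\hat\rho_n=\frac1n\sum_i\delta_{\pi_{\hat S_k}(x_i)}$.

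Theorems~5.1 and~5.2 of~\cite{CR12} assert that, for a constant $C$ depending only on $d$ and for $n$ large, each of the following holds with probability at least $1-e^{-\tau^2}$:
\begin{align}
 W_2(\rho,\hat\rho_n)&\le C\,m\,n^{-1/(2d+4)}\,\tau, \tag{A}\label{eq:A}\\
 W_2(\rho,\pi_{\hat S_k}\hat\rho_n)&\le C\,m\,n^{-1/(2d+4)}\,\tau
 \qquad\text{for }k=C\,m\,n^{d/(2d+4)}. \tag{B}\label{eq:B}
\end{align}
No range for $\tau$ is given there.
We prove~\eqref{eq:A} for every $\tau>0$, and~\eqref{eq:B}, with $k$ rounded up, for every $\tau\ge m^{-1/2}$.
Unless $\tau\sqrt m$ is bounded below, \eqref{eq:B} is false (Sec.~\ref{sec:lower}).

\subsection{Bounds for the empirical measure}

Estimating transport distances through partitions goes back to Dudley~\cite{D69}.
Nested partitions give rates much better than~\eqref{eq:A}, in $\RR^d$~\cite{DSS13,FG15} and in metric spaces~\cite{BLG14,WB19}.
Bounds in probability follow from concentration around the mean~\cite[Sec.~6]{WB19}; see~\cite{DFM26,J26} for recent results.
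Weed and Bach~\cite[Sec.~7.2]{WB19} revisit~\cite{CR12}, and observe that in high dimension a sample of size $k$ is itself a $k$-point approximation of the right order.
A single partition, with confidence intervals for its cell masses, is used in~\cite{FAL26} to compute error bounds from data.

\subsection{Bounds for k-means}

The argument outlined in~\cite[Sec.~5]{CR12} passes through several intermediate measures built from optimal quantizers.
It relies on Gruber's quantization asymptotics~\cite{G04}, and on a deviation bound that is uniform over all sets of $k$ centers~\cite{MP10}.

The shortest route that we can assemble from the literature starts instead from
\[ W_2(\rho,\pi_{\hat S_k}\hat\rho_n)\le e_k(\rho)+2\,W_2(\rho,\hat\rho_n), \]
where $e_k(\rho)$ is the distance from $\rho$ to the measures with at most $k$ atoms.
This use of the triangle inequality goes back to Pollard~\cite{P82}; see also~\cite{LP20}.
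The last term is handled by a bound on its mean and a concentration inequality.
One then needs
\begin{equation}\label{eq:zador}
 e_k(\rho)^2\le C_d\,m^{1+2/d}\,k^{-2/d}\qquad\text{for large }k.
\end{equation}
This step cannot be skipped, since~\eqref{eq:B} with $\tau=m^{-1/2}$ implies it.
An ordinary net of $\M$ does not give it, because the constant would be $\lambda(\M)^{2/d}$, which can exceed $m^{1+2/d}$ by any factor.

Inequality~\eqref{eq:zador} follows from Zador's theorem~\cite{Z82}, \cite[Thm.~6.2]{GL00} and its versions on manifolds~\cite{G04,K12,I16}, and most of the work in this route lies there.
The standard proof treats in turn a cube, step densities, general densities, singular measures, and charts.
Along the way it divides the centers among the pieces and controls the quantization error of each remainder.
Aydin~\cite[Thm.~1.4]{A25} obtains bounds like~\eqref{eq:zador} in metric measure spaces, also by passing through successively larger classes of measures.

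We replace this theory by Lemmas~\ref{lem:weight} and~\ref{lem:part}.
The simplification comes from leaving $\rho$ unchanged and approximating only the desired \emph{cell size}, by a continuous function.
The resulting partition also does the statistical work, so no separate theorem on $W_2(\rho,\hat\rho_n)$ is needed.
We do not recover Zador's sharp constant or the optimal rate for $\hat\rho_n$, neither of which is part of~\eqref{eq:A} or~\eqref{eq:B}.

Several ingredients are classical.
The rule that cells should have size proportional to $\rho_A^{-1/(d+2)}$ comes from high-resolution quantization~\cite{Ge79,Z82}.
The packing is of Vitali--Whitney type, and its constant-radius form is applied to quantization in~\cite[Sec.~12]{GL00} and~\cite[Prop.~4.1]{K12}.
The coupling is a single level of the one in~\cite{BLG14} and~\cite[Prop.~1]{WB19}.
The union bound is the usual proof of the Bretagnolle--Huber--Carol inequality~\cite[Prop.~A.6.6]{VW96}.

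\medskip
\noindent{\bf Structure of this paper}.
Section~\ref{sec:part} constructs the partition, Section~\ref{sec:algos} turns it into transport plans, and Section~\ref{sec:rates} derives the rates.
The lower bound in Sec.~\ref{sec:lower} serves only to explain the range of $\tau$.
Beyond basic integration theory, the proofs use two facts.
First, continuous functions are dense in $L^1$ of a finite Borel measure on a compact metric space~\cite[Thm.~3.14]{R87}.
Second, by Hoeffding's inequality~\cite{H63},
\begin{equation}\label{eq:hoeff}
 \PP\big(\hat\rho_n(U)-\rho(U)>s\big)\le e^{-2ns^2}\qquad\text{for every Borel set $U$ and every }s>0.
\end{equation}

\section{Packings, partitions and quantization}\label{sec:part}

For a finite Borel partition $\A=\{A_j\}$ of $\M$, consider its mean squared diameter
\[ D(\A):=\sum_j\rho(A_j)\,(\diam A_j)^2 . \]
We will give the cells near $x$ a size proportional to $w(x)$.
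Then $\int w^2d\rho$ governs $D(\A)$, while $\int w^{-d}d\lambda$ governs the number of cells.
The first lemma bounds both integrals.

\begin{lemma}\label{lem:weight}
There is a continuous $w:\M\to(0,\infty)$ with $\int w^2\,d\rho<2m$ and $\int w^{-d}\,d\lambda<2m$.
\end{lemma}

\begin{proof}
Take a Borel version of $\rho_A$ that equals $+\infty$ on a $\lambda$-null set carrying the singular part of $\rho$.
The function $w_0=\rho_A^{-1/(d+2)}$, with values in $[0,\infty]$, vanishes on that set and is finite $\rho$-almost everywhere.
For $w_0$, both integrals therefore equal $m$.

Let $w_1$ be $w_0$ truncated to the interval $[\eta,1/\eta]$.
Then $w_1^2\le w_0^2+\eta^2$ and $w_1^{-d}\le w_0^{-d}+\eta^d$, so for small $\eta>0$ both integrals are less than $2m$.
Now approximate $w_1$ in $L^1(\rho+\lambda)$ by a continuous function, truncated to the same interval.
Since $s\mapsto s^2$ and $s\mapsto s^{-d}$ are Lipschitz on that interval, a close enough approximation keeps both strict inequalities.
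\end{proof}

\begin{lemma}\label{lem:part}
For every integer $\ell\ge\ell_0(\M,\rho)$, there is a Borel partition $\A$ of $\M$ into at most $\ell$ cells with
\[ D(\A)\le K\,m^{1+2/d}\,\ell^{-2/d}, \]
where $K:=1152\,(2/v)^{2/d}$ depends only on $d$.
\end{lemma}

\begin{proof}
Define $t>0$ by $v(t/2)^d=2m/\ell$, and let $B_x=B(x,t\,w(x))$.
As $\ell\to\infty$ the radii tend to zero uniformly, and $\log w$ is uniformly continuous.
So, for large $\ell$, all radii are at most $r_0$ and
\begin{equation}\label{eq:slow}
 w(y)\le2w(x)\qquad\text{whenever $B_x$ meets $B_y$.}
\end{equation}
This applies in particular to $y\in B_x$, and~\eqref{eq:vol} gives
\[ \int_{B_x}w^{-d}\,d\lambda\ \ge\ \frac{v\,(t\,w(x))^d}{(2w(x))^d}\ =\ \frac{2m}{\ell}. \]
By Lemma~\ref{lem:weight}, a disjoint family of these balls has at most $\ell$ members.
Choose a largest such family $B_{s_1},\dots,B_{s_N}$.
Every $B_x$ meets one of its members, and we put $x$ in $A_j$ if the first one it meets is $B_{s_j}$.
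The cells are Borel, because meeting $B_{s_j}$ is the open condition $\dist(x,B_{s_j})<t\,w(x)$.

For $x\in A_j$, \eqref{eq:slow} gives $\|x-s_j\|\le t\,w(x)+t\,w(s_j)\le3t\,w(s_j)$, and also $w(s_j)\le2w(x)$.
Hence $\diam A_j\le6t\,w(s_j)\le12t\,w(x)$ for every $x\in A_j$, and
\[ D(\A)\le144\,t^2\int w^2\,d\rho\le288\,m\,t^2=K\,m^{1+2/d}\,\ell^{-2/d}.\qedhere \]
\end{proof}

\subsection{Lower bounds}\label{sec:lower}

A standard volume count shows that the power of $m$ in Lemma~\ref{lem:part} is the right one.

\begin{proposition}\label{prop:lower}
Let $\M$ be the unit ball of $\X=\RR^d$, and let $\rho$ be uniform on the concentric ball of radius $R\le1$, so that $m=(\omega_dR^d)^{2/(d+2)}$.
Every probability measure $\mu$ supported on at most $k$ points satisfies
\[ W_2(\rho,\mu)^2\ge\tfrac12(2\omega_d)^{-2/d}\,m^{1+2/d}\,k^{-2/d}. \]
\end{proposition}

\begin{proof}
The balls of radius $r=R(2k)^{-1/d}$ around the atoms of $\mu$ have total $\rho$-mass at most $1/2$.
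Every coupling thus moves at least half of the mass by $r$ or more, and $W_2(\rho,\mu)^2\ge r^2/2$.
Finally, $R^2=\omega_d^{-2/d}m^{1+2/d}$.
\end{proof}

Take any $C>0$, and $k$ as in~\eqref{eq:B}.
For all large $n$ and every sample, the proposition gives
\[ W_2(\rho,\pi_{\hat S_k}\hat\rho_n)\ge c\,\sqrt m\;n^{-1/(2d+4)},\qquad c=2^{-1/2}(4C\omega_d)^{-1/d}. \]
So~\eqref{eq:B} fails with probability one when $\tau\sqrt m<c/C$.
For any fixed $\tau$, this happens once $R$ is small.
Allowing different dimensional constants in $k$ and in the bound does not help.
A lower bound on $\tau\sqrt m$ must therefore be part of the statement.

With $k=n$, the proposition also shows that~\eqref{eq:A} cannot hold for one $n$ and all small $\tau$.
How large $n$ must be has to depend on a lower bound for $\tau$.

\section{From a partition to the k-means measure}\label{sec:algos}

Given a partition $\A=\{A_j\}$, write $p_j=\rho(A_j)$ and $\hat p_j=\hat\rho_n(A_j)$.
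The sample will enter only through the excess mass
\begin{equation}\label{eq:Delta}
 \Delta:=\sum_j(\hat p_j-p_j)_+=\max_U\big(\hat\rho_n(U)-\rho(U)\big),
\end{equation}
where $U$ ranges over the unions of cells.
The next lemma holds for every sample.

\begin{lemma}\label{lem:couple}
Let $\A$ have at most $\ell$ cells, and put $E=(D(\A)+4\Delta)^{1/2}$.
Then $W_2(\rho,\hat\rho_n)\le E$, and $W_2(\rho,\pi_{\hat S_k}\hat\rho_n)\le2E$ for all $k\ge\ell$.
\end{lemma}

\begin{proof}
Match mass $\min(p_j,\hat p_j)$ inside each cell, using the measure
\[ \sum_{j:\,\hat p_j>0}\frac{\rho|_{A_j}\otimes\hat\rho_n|_{A_j}}{\max(p_j,\hat p_j)} . \]
Its marginals are dominated by $\rho$ and $\hat\rho_n$, and its quadratic cost is at most $D(\A)$.
Mass $\Delta$ is left on each side.
Couple these remainders arbitrarily, at cost at most $(\diam\M)^2\Delta\le4\Delta$.
This gives $X\sim\rho$ and $Y\sim\hat\rho_n$ with $\EE\|X-Y\|^2\le E^2$, which is the first claim.

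Next, choose one sample point from each occupied cell.
This set has at most $k$ points, so its k-means cost is no smaller than that of $\hat S_k$.
Therefore
\[ \EE\|Y-\pi_{\hat S_k}(Y)\|^2=\frac1n\sum_i\dist(x_i,\hat S_k)^2\le\sum_j\hat p_j(\diam A_j)^2\le D(\A)+4\Delta=E^2 . \]
The pair $(X,\pi_{\hat S_k}(Y))$ couples $\rho$ with $\pi_{\hat S_k}\hat\rho_n$, and the triangle inequality in $L^2$ gives the second claim.
\end{proof}

\section{Learning rates}\label{sec:rates}

The partition of Lemma~\ref{lem:part} does not depend on the sample, so a finite union bound controls $\Delta$.
This gives one estimate for both estimators.

\begin{theorem}\label{th:main}
Let $\ell\ge\ell_0(\M,\rho)$ and $n\ge1$ be integers, and let $\tau>0$.
With probability at least $1-e^{-\tau^2}$,
\begin{equation}\label{eq:main}
 W_2(\rho,\mu)^2\le4K\,m^{1+2/d}\,\ell^{-2/d}+12\sqrt{\frac{\ell+\tau^2}{n}}
\end{equation}
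holds simultaneously for $\mu=\hat\rho_n$ and for all $\mu=\pi_{\hat S_k}\hat\rho_n$ with $k\ge\ell$.
\end{theorem}

\begin{proof}
Take $\A$ from Lemma~\ref{lem:part}, and let $s=\sqrt{(\ell+\tau^2)/(2n)}$.
There are at most $2^\ell$ sets $U$ in~\eqref{eq:Delta}, so~\eqref{eq:hoeff} gives $\PP(\Delta>s)\le2^\ell e^{-\ell-\tau^2}\le e^{-\tau^2}$.
On the event $\Delta\le s$, Lemma~\ref{lem:couple} gives $W_2(\rho,\mu)^2\le4D(\A)+16s$, and~\eqref{eq:main} follows.
\end{proof}

It remains to choose $\ell$.
From now on $C:=\sqrt{4K+1}$, which depends only on $d$.

\subsection{Rates for the empirical measure}

\begin{theorem}\label{th:emp}
For each $\tau_0>0$ there is $n_0=n_0(\M,\rho,\tau_0)$ such that, for all $n\ge n_0$ and $\tau\ge\tau_0$,
\[ W_2(\rho,\hat\rho_n)\le C\,m\,n^{-1/(2d+4)}\,\tau\qquad\text{with probability at least }1-e^{-\tau^2}. \]
\end{theorem}

\begin{proof}
Put $\varepsilon=n^{-1/(2d+4)}$ and
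\begin{equation}\label{eq:ell}
 \ell=\big\lceil m\,(\tau_0\sqrt m\,\varepsilon)^{-d}\big\rceil ,
\end{equation}
which exceeds $\ell_0$ for large $n$.
The first term of~\eqref{eq:main} is at most $4K(m\varepsilon\tau_0)^2\le4K(m\varepsilon\tau)^2$.
Since $n^{-1/2}=\varepsilon^{d+2}$, the second term divided by $(m\varepsilon\tau)^2$ is
\[ \frac{12\,\varepsilon^d\sqrt{\ell+\tau^2}}{m^2\tau^2}\le\frac{12\,\varepsilon^d\sqrt{\ell+\tau_0^2}}{m^2\tau_0^2}=O(\varepsilon^{d/2}). \]
This is at most $1$ beyond some $n_0$ that does not depend on $\tau$.
The right-hand side of~\eqref{eq:main} is then at most $(4K+1)(m\varepsilon\tau)^2$.
\end{proof}

\subsection{Rates for k-means}

\begin{theorem}\label{th:kmeans}
\leavevmode
\begin{enumerate}[(i)]
\item Let $\tau_0>0$, $n\ge n_0(\M,\rho,\tau_0)$ and $\tau\ge\tau_0$.
With probability at least $1-e^{-\tau^2}$,
\[ W_2(\rho,\pi_{\hat S_k}\hat\rho_n)\le C\,m\,n^{-1/(2d+4)}\,\tau
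 \qquad\text{for all }k\ge\frac{m\,n^{d/(2d+4)}}{(\tau_0\sqrt m)^{d}}. \]
\item Let $n\ge n_0(\M,\rho,m^{-1/2})$, $k=\lceil C\,m\,n^{d/(2d+4)}\rceil$ and $\tau>0$.
With probability at least $1-e^{-\tau^2}$,
\[ W_2(\rho,\pi_{\hat S_k}\hat\rho_n)\le C\,m\,n^{-1/(2d+4)}\,\max\{\tau,\,m^{-1/2}\}. \]
\end{enumerate}
\end{theorem}

\begin{proof}
The integers $k$ in (i) are those with $k\ge\ell$, for $\ell$ as in~\eqref{eq:ell}.
Theorem~\ref{th:main} covers them, and the right-hand side of~\eqref{eq:main} was bounded in the preceding proof.
For (ii), note that $C\ge1$, and apply (i) with $\tau_0=m^{-1/2}$ and with $\max\{\tau,\tau_0\}$ in place of $\tau$.
\end{proof}

Theorem~\ref{th:emp} is~\eqref{eq:A}, and Theorem~\ref{th:kmeans}(ii) is~\eqref{eq:B} whenever $\tau\sqrt m\ge1$.
For smaller $\tau$, the bound in (ii) is $C\sqrt m\,n^{-1/(2d+4)}$, which matches the lower bound of Sec.~\ref{sec:lower} up to a factor depending only on $d$.
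Alternatively, part (i) keeps the inequality of~\eqref{eq:B} unchanged for any given $\tau>0$, and adjusts the constant in $k$.

Finally, Theorem~\ref{th:main} gives more than these two statements.
With $\ell=\lceil n^{d/(d+4)}\rceil$ and $n$ large, it yields, with probability at least $1-e^{-\tau^2}$,
\[ W_2(\rho,\mu)^2\le\big(4K\,m^{1+2/d}+17\big)\,n^{-2/(d+4)}+12\,\tau\,n^{-1/2} \]
for the empirical measure, and for k-means with any $k\ge n^{d/(d+4)}$.
The rate thus improves from $n^{-1/(2d+4)}$ to $n^{-1/(d+4)}$, the rate obtained in the mean by Horowitz and Karandikar~\cite{HK94} for empirical measures in $\RR^d$.

\end{document}
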